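# The exact logarithmic cost of learning in linear Gaussian systems with state chance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllers for uncertain systems usually tighten their constraints against all plausible models, and lose performance by doing so. We determine the smallest possible loss for linear systems with an unknown parameter in a polytope, i.i.d. Gaussian noise, quadratic cost, and finitely many joint chance constraints on the state. We assume a robustly stabilizing and strictly feasible backup controller, an invertible state matrix, independent constraints, and nonsingular Fisher information $\mathcal I$ under the optimal policy. We construct one controller that satisfies the constraints at every time and for every parameter. For almost every parameter, its expected regret against the best causal controller that knows the model is $(\tfrac12\operatorname{tr}(\mathcal H\mathcal I^{-1})+o(1))\log T$, where $\mathcal H$ is an explicit curvature matrix. No horizon-independent controller has a smaller constant on a set of positive measure, even if it need only meet the constraints on time average. Enforcing the constraints at every step of learning is therefore free to leading order.

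## I. Introduction

Stochastic model predictive control (MPC) allows constraints to be violated with a prescribed probability, and turns this allowance into performance. Under model uncertainty, part of the allowance is normally set aside. Arcari, Iannelli, Carron and Zeilinger [1] combine tubes with indirect feedback [2] to satisfy closed-loop chance constraints for every parameter in a polytope. Their tightening does not improve with data, and they leave open how to integrate learning while keeping the guarantee. Two questions lie behind this. How much performance must be lost because the model has to be learned? How much of that loss is due to the constraints having to hold during learning?

Earlier work gives polynomial regret bounds. Following [3], regret $\tilde O(T^{2/3})$ against linear controllers was obtained in [4] for bounded noise. Schiffer and Janson [5] proved $\tilde O(\sqrt T)$ for scalar systems, and observed that the nonlinearity caused by constraints speeds up identification. The closest result is that of Hutchinson, Jiang and Alizadeh [6], who obtain $\tilde O(\sqrt T)$ against linear controllers under per-step chance constraints. They allow input constraints and need no information condition. Without constraints, the worst-case rate is $\sqrt T$ [7], logarithmic or polylogarithmic rates hold under identifiability conditions [8], [9], and optimal constants for minimum variance control go back to Lai [10].

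This paper answers both questions for Gaussian noise and state constraints, under Assumptions 1–4 below. The comparator is the best of all causal controllers, including nonlinear ones.

- One controller satisfies the constraints at all times. On each constraint with a positive multiplier, the risk that it leaves unused is summable over time (Theorem 1).
- Its regret is $O(\log T)$ uniformly, and $(C_\star(\theta)+o(1))\log T$ for almost every parameter $\theta$ (Theorem 2).
- No horizon-independent controller improves on $C_\star$ outside a null set, even under time-averaged constraints (Theorem 3).

The main idea uses the form of the guarantee in [1], where probabilities are conditioned only on the initial state. An estimation error of order $k^{-1/2}$ then needs no margin, because only its mean effect matters. That effect has order $1/k$, and we cancel it. The optimal policy need not be continuous, so we estimate the bias from held-out data instead of differentiating the policy. This use of sample splitting follows debiased estimation [11]. The almost-everywhere form of the lower bound is modeled on Rissanen's theorem [12].

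Section II states the problem, and Section III constructs the controller. Section IV contains the closed-loop analysis, and Section V gives examples. The longer proofs are in the Appendix.

### Notation

We write $z=(x,u)$, $\langle x\rangle=1+|x|$, $|v|_S^2=v^\top Sv$ and $\mu f=\int f\,d\mu$. Vector inequalities hold componentwise. The history up to and including $z_k$ is $\mathcal F_k$. Constants $C<\infty$ and $\alpha<1$ may change between lines. Unless stated otherwise, they depend only on the problem data and on the order of the moments or derivatives involved.

## II. Problem formulation

Consider
$$x_{k+1}=A(\theta)x_k+B(\theta)u_k+w_k,\qquad [A(\theta)\ B(\theta)]=[A_0\ B_0]+\sum_{i=1}^p\theta_i[A_i\ B_i],\tag{1}$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and a given $x_0$. The matrices $[A_i\ B_i]$, $i\ge1$, are linearly independent. The unknown $\theta$ lies in a full-dimensional bounded polytope $\Theta$. The $w_k$ are i.i.d. $\mathcal N(0,\Sigma)$ with known $\Sigma\succ0$. Set
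$$\Phi(z)=\Sigma^{-1/2}[A_1x+B_1u,\dots,A_px+B_pu],\qquad Y_k=\Sigma^{-1/2}(x_{k+1}-A_0x_k-B_0u_k).$$
With $\Phi_k=\Phi(z_k)$, we have $Y_k=\Phi_k\theta+\Sigma^{-1/2}w_k$.

Let $\mathcal X_j=\{x:F_jx\le\mathbf 1\}$, $j=1,\dots,q$, and let $c(x)$ be the vector with entries $1\{x\notin\mathcal X_j\}$. The chance constraints are
$$\Pr(x_k\notin\mathcal X_j)\le\delta_j\quad\text{for all }j\text{ and }k\ge0.\tag{2}$$
Controllers are causal and may be randomized. Probabilities are over the noise and this randomization.

The stage cost is $l(z)=|x|_Q^2+|u|_R^2$ with $Q,R\succ0$. Let $J_T^*(\theta)$ be the infimum of $\sum_{k<T}\mathbb E\,l(z_k)$ over controllers that know $\theta$ and satisfy (2) for $k<T$. The regret is
$$\operatorname{Reg}_T(\theta)=\sum_{k<T}\mathbb E\,l(z_k)-J_T^*(\theta).$$

The assumptions are imposed on a bounded polytope $\Theta^+$ that contains $\Theta$ in its interior.

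**Assumption 1** *(Robust gain).* There are $K_0$ and $P_0\succ0$ with $(A+BK_0)^\top P_0(A+BK_0)\prec P_0$ on $\Theta^+$.

**Assumption 2** *(Strict feasibility).* There are $\gamma>0$ and a deterministic, eventually zero sequence $v_k^0$ such that $u_k=K_0x_k+v_k^0$ gives $\mathbb E\,c(x_k)\le\delta-2\gamma\mathbf 1$ for all $k$ and all $\theta\in\Theta^+$.

These are certificates of the kind used in [1]. Add to this input an i.i.d. dither, uniform on a small ball. Given the dither, $x_k$ is Gaussian with covariance at least $\Sigma$ for $k\ge1$, and its mean moves by a uniformly small amount. A margin $\gamma$ therefore remains. We call the result the *backup controller*, and denote its eventual stationary policy by $\pi^b$.

**Assumption 3** *(Nondegeneracy).* For every $\theta\in\Theta^+$, the matrix $A(\theta)$ is invertible. Moreover, for no $s\neq0$ is $s^\top c$ invariant, almost everywhere, under all translations in the controllable subspace of $(A(\theta),B(\theta))$.

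For controllable systems, the second part says that the indicators $c_j$ are linearly independent. The information condition, Assumption 4, is stated in Section III-C.

## III. Certainty equivalence with calibrated risk levels

### A. Stationary policies

Let $P(\theta)$ and $K(\theta)$ be the unconstrained Riccati solution and gain. Put $S=R+B^\top PB$ and $A_K=A+BK$. Since $A=(I+BR^{-1}B^\top P)A_K$, the matrix $A_K$ is invertible.

Fix $\eta>0$ such that $|A_Kx+Be|_P\le\alpha|x|_P$ whenever $|e|\le2\eta|x|$ and $\theta\in\Theta^+$. A stationary policy is *admissible at $\theta$* if it is $\pi^b$ or satisfies $|u-K(\theta)x|\le\eta|x|+b$. The constant $b$ is fixed in Lemma 2. For deterministic policies, let
$$\operatorname{dist}(\pi,\pi')=\int|\pi(x)-\pi'(x)|\langle x\rangle^{-n-3}dx .$$

**Lemma 1** *(Ergodicity and smoothness).* Let $s\ge1$ and $|f(z)|\le\langle z\rangle^s$. The following hold uniformly over $\theta\in\Theta^+$ and admissible policies.

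1. There is a unique invariant law $\mu_{\theta,\pi}$ of $z$, and $|\mathbb E[f(z_k)\mid x_0=x]-\mu_{\theta,\pi}f|\le C\alpha^k\langle x\rangle^s$. The invariant state density is at most $C\langle x\rangle^{-s}$ and is bounded below on compact sets.
2. For fixed $\pi$, the map $\theta\mapsto\mu_{\theta,\pi}f$ has bounded derivatives of every order.
3. Suppose also that $|\nabla_uf|\le\langle z\rangle^s$ and that $\pi,\pi'$ are deterministic. Then $\mu_{\theta,\pi'}f-\mu_{\theta,\pi}f$ and its first two $\theta$-derivatives are bounded by $C\operatorname{dist}(\pi,\pi')$.

Write $J(\theta,\pi)=\mu_{\theta,\pi}l$ and $g(\theta,\pi)=\mu_{\theta,\pi}c$. For $a=(\theta,\lambda)$, put $L(a,\pi)=J(\theta,\pi)+\lambda^\top g(\theta,\pi)$. Derivatives of $J$, $g$ and $L$ are always taken with the policy held fixed.

### B. Optimal policy for a known model

Fix $\bar\lambda>2\max_{\Theta^+}J(\theta,\pi^b)/\gamma$, and let $\mathcal A=\Theta^+\times\{\lambda\ge0:|\lambda|_1\le\bar\lambda\}$.

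**Lemma 2** *(Bellman equation).* For each $a\in\mathcal A$ there are a number $\rho(a)$ and a real-analytic function $\psi_a$ with the following properties. We have $\psi_a(0)=0$, and the derivatives of $\psi_a$ of each positive order are uniformly bounded. Define
$$\phi_a(x)=\min_v\{|v|_S^2+\psi_a(A_Kx+Bv)\},\qquad h_a=\lambda^\top c+\phi_a,\qquad W_a(x)=|x|_P^2+h_a(x),$$
$$\Delta_a(x,u)=|u-Kx|_S^2+\psi_a(Ax+Bu)-\phi_a(x)\ \ge0 .$$
Then $\psi_a(y)=\mathbb E\,h_a(y+w)+\operatorname{tr}(P\Sigma)-\rho(a)$, and
$$l(z)+\lambda^\top c(x)-\rho(a)=\Delta_a(z)+W_a(x)-\mathbb E\,W_a(Ax+Bu+w).\tag{3}$$
All minimizers satisfy $|v|\le b-1$ for a uniform constant $b$.

Let $v_a(x)$ be the lexicographically smallest minimizer, and let $\pi_a(x)=Kx+v_a(x)$. Averaging (3) gives $L(a,\pi)-\rho(a)=\mu_{\theta,\pi}\Delta_a$ for admissible $\pi$. Hence $\pi_a$ minimizes $L(a,\cdot)$.

The minimization is not convex, so $\pi_a$ may jump. It is nevertheless stable in an integrated sense.

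**Lemma 3** *(Stability of the policy).* Let $\mathcal C$ be a unit cube with center $\bar x$, let $t>0$, and let $e=|a'-a|$. Then
$$\int_{\mathcal C}\sup_u\big[t|u-\pi_a(x)|-\Delta_a(x,u)\big]dx\le Ct^2,\tag{4}$$
$$h_{a'}(x)-h_a(x)=\text{const}+O(e\langle x\rangle+e^2\langle x\rangle^2),\tag{5}$$
$$\int_{\mathcal C}|\pi_{a'}-\pi_a|\,dx\le Ce\langle\bar x\rangle^2,\qquad\int_{\mathcal C}\Delta_a(x,\pi_{a'}(x))\,dx\le Ce^2\langle\bar x\rangle^4.\tag{6}$$
Moreover, $\nabla_u\Delta_a(z)$ and its $z$-derivative are Lipschitz in $a$ with constant $C\langle z\rangle^2$.

In particular, $\operatorname{dist}(\pi_a,\pi_{a'})\le C|a-a'|$.

**Lemma 4** *(Multipliers).* The function $\rho$ has the Lipschitz gradient $\nabla\rho(a)=\nabla_aL(a,\pi_a)$, and is uniformly strongly concave in $\lambda$. For $|r-\delta|_\infty\le\gamma/2$, the maximizer $\lambda(\theta,r)$ of $\rho(\theta,\lambda)-\lambda^\top r$ is Lipschitz in $(\theta,r)$. The policy $\pi_{\theta,r}=\pi_{(\theta,\lambda(\theta,r))}$ satisfies
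$$g(\theta,\pi_{\theta,r})\le r,\qquad\lambda(\theta,r)^\top\big(r-g(\theta,\pi_{\theta,r})\big)=0.\tag{7}$$

For $r=\delta$ we write $\lambda(\theta)$, $\pi_\theta$, $\Delta_\theta$, $W_\theta$, and $V(\theta)=J(\theta,\pi_\theta)$. For any controller, define the *priced regret*
$$\operatorname{Reg}^\lambda_T=\sum_{k<T}\mathbb E\big[l(z_k)+\lambda(\theta)^\top(c(x_k)-\delta)-V(\theta)\big].$$
If it is finite, (3) gives
$$\operatorname{Reg}^\lambda_T=\sum_{k<T}\mathbb E\,\Delta_\theta(z_k)+W_\theta(x_0)-\mathbb E\,W_\theta(x_T).\tag{8}$$

**Lemma 5** *(Comparator).* Every controller satisfies
$$\operatorname{Reg}_T^\lambda\ge\min\Big\{T/2,\sum_{k<T/2}\mathbb E\,\Delta_\theta(z_k)\Big\}-C.$$
Also $|J_T^*(\theta)-TV(\theta)|\le C$, and therefore
$$\operatorname{Reg}_T=\operatorname{Reg}^\lambda_T+\sum_{k<T}\lambda(\theta)^\top\big(\delta-\mathbb E\,c(x_k)\big)+O(1).\tag{9}$$

### C. Information and curvature

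Let $\mathcal I(\theta)=\mu_{\theta,\pi_\theta}(\Phi^\top\Phi)$ be the Fisher information per step, and let $G(\theta)=\nabla_\theta g(\theta,\pi_\theta)\in\mathbb R^{q\times p}$. By Lemmas 1, 3 and 4, both are Lipschitz in $\theta$. So are $\nabla^2_\theta g_j(\theta,\pi_\theta)$, $\lambda(\theta)$ and $\nabla V(\theta)=\nabla_\theta\rho(\theta,\lambda(\theta))$.

**Assumption 4** *(Information).* $\mathcal I(\theta)\succ0$ on $\Theta^+$.

The assumption can hold even when every entry of $A$ and $B$ is unknown.

**Proposition 1.** Under Assumptions 1–3, $\mathcal I(\theta)\succ0$ in either of the following cases.

1. The input matrix is known.
2. The policy $u=K(\theta)x$ violates some constraint in steady state, and for every $j$ and every $\zeta\ne0$ there is an $i\ge0$ with $F_jA_K^iB\zeta\ne0$.

The last condition is automatic if the $\mathcal X_j$ are bounded and $B$ has full column rank.

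Call $\theta$ *regular* if $\lambda(\cdot)$ and $\nabla V$ are differentiable at $\theta$. By Rademacher's theorem, almost every $\theta$ is regular. At such points define
$$\mathcal H=\nabla^2_\theta L(\theta,\lambda,\pi_\theta)\big|_{\lambda=\lambda(\theta)}-\nabla^2V+(\nabla\lambda)^\top G+G^\top\nabla\lambda,\qquad C_\star(\theta)=\tfrac12\operatorname{tr}\big(\mathcal H\,\mathcal I^{-1}\big).\tag{10}$$
The priced loss per step of a stationary policy is
$$\mathcal L(\theta,\pi)=\mu_{\theta,\pi}\Delta_\theta=J(\theta,\pi)+\lambda(\theta)^\top(g(\theta,\pi)-\delta)-V(\theta).$$

**Lemma 6** *(Curvature).* For small $h$, $\mathcal L(\theta,\pi_{\theta+h})\le C|h|^2$. At regular $\theta$,
$$\mathcal L(\theta,\pi_{\theta+h})=\tfrac12h^\top\mathcal Hh+o(|h|^2).$$
If $K(\theta)$ is not constant on $\Theta$, then $C_\star>0$ almost everywhere.

### D. Final algorithm

Choose $\kappa>0$ with $2\kappa I\preceq\mu_{\theta,\pi}(\Phi^\top\Phi)\preceq I/(2\kappa)$ for all $\theta\in\Theta^+$ and $\pi\in\{\pi^b,\pi_\theta\}$. For a large integer $N_0$, set $\nu_i=\lceil N_i^{3/4}\rceil$ and $N_{i+1}=N_i+2\nu_i$. Within stage $i$ we write $N=N_i$, $\nu=\nu_i$ and $\varepsilon=N^{-3/8}$.

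**Algorithm 1.** Start with the backup controller. At each time $N=N_i$, proceed as follows.

1. Form the windows $\mathcal W_1=[\nu,2\nu)$, $\mathcal W_2=[2\nu,N-\nu)$ and $\mathcal W_3=[N-\nu,N)$. Let $M_j$ be the average of $\Phi_k^\top\Phi_k$ over $\mathcal W_j$. Let $\hat\theta_1$ and $\hat\theta$ be the least-squares estimates from $\mathcal W_1$ and $\mathcal W_2$, projected onto $\Theta^+$.

2. If $N<N_0^2$, set $r=\delta-\varepsilon\mathbf1$. Otherwise compute
$$\Gamma=G(\hat\theta_1)\mathcal I(\hat\theta_1)^{-1},\qquad\Lambda=G(\hat\theta)-\Gamma M_2,$$
$$\xi=\mathcal I(\hat\theta)^{-1}\frac1\nu\sum_{k\in\mathcal W_3}\Phi_k^\top(Y_k-\Phi_k\hat\theta),\qquad\beta_j=\frac{\operatorname{tr}\big(\nabla_\theta^2g_j(\hat\theta,\pi_{\hat\theta})\,\mathcal I(\hat\theta)^{-1}\big)}{2|\mathcal W_2|},$$
and set
$$r=\delta-\operatorname{clip}_{[-\varepsilon,\varepsilon]}\big(\Lambda\xi+\beta+N^{-11/10}\mathbf 1\big).\tag{11}$$

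3. If $\kappa I\preceq M_2\preceq I/\kappa$, set $\pi^{(i)}=\pi_{\hat\theta,r}$. Otherwise set $\pi^{(i)}=\pi^b$.

4. Draw $\tau_i$ independently and uniformly from the integers in $[N+\nu,N+2\nu)$. Switch to $\pi^{(i)}$ at time $\tau_i$. If $|x_k|>N$ at some $k\in[\tau_i,\tau_{i+1})$, use $\pi^b$ from $k$ until $\tau_{i+1}$.

The terms $\Lambda\xi$ and $\beta$ cancel the mean first-order and second-order effects of the estimation error on the violation probabilities. The random switching time spreads out the transient, which the margin $N^{-11/10}$ could not otherwise absorb. Falling back to a stabilizing gain at large states is a standard device; see [8].

**Remark 1 (Scope).** Computing $\pi_{\hat\theta,r}$ requires solving an average-cost dynamic program. We make no claim of computational efficiency. As in [1], guarantee (2) is not conditional on the observed data.

## IV. Analysis of closed-loop properties

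Assumptions 1–4 hold throughout this section, and $\theta\in\Theta$. We write $X=O_*(a_N)$ if $\|X\|_{L^s}\le C_sa_N$ for every $s<\infty$. An event is *negligible* if its probability is at most $C_sN^{-s}$ for every $s$. These constants do not depend on $\theta$, or on $N_0$ once it is large. By the Cauchy–Schwarz inequality, negligible events can be ignored for variables whose moments grow polynomially in $N$.

### A. Closed-loop chance constraint satisfaction

Let $s_j$ be the average of $\Phi_k^\top\Sigma^{-1/2}w_k$ over $\mathcal W_j$.

**Lemma 7** *(Estimates).* Under Algorithm 1, all moments of $z_k$ are bounded uniformly in $k$. Outside a negligible event, the test in step 3 succeeds, the projections are inactive, $\pi^{(i)}$ is admissible at $\theta$, and no fallback occurs. Moreover,
$$s_2,\ \hat\theta-\theta=O_*(N^{-1/2}),\qquad s_3,\ \hat\theta_1-\theta=O_*(\varepsilon).$$
If $N\ge N_0^2$, then $M_2,M_3=\mathcal I(\theta)+O_*(\varepsilon)$.

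In stationary quantities, we replace $\pi^{(i)}$ by $\pi^b$ when it is not admissible. We also put $\pi^{(-1)}=\pi^b$.

**Lemma 8** *(Transients).* Let $|f|\le\langle z\rangle^2$, $N_i\le k<N_{i+1}$ and $\varpi=\Pr(\tau_i\le k)$. For $i\ge2$,
$$\mathbb Ef(z_k)=(1-\varpi)\,\mathbb E\mu_{\theta,\pi^{(i-1)}}f+\varpi\,\mathbb E\mu_{\theta,\pi^{(i)}}f+O(\varepsilon^3).$$
For $i\le1$, the same holds with error $O(\varepsilon^2)$.

**Theorem 1** *(Chance constraint satisfaction with summable slack).* Under Assumptions 1–4, there is an $N_0$, depending only on the problem data, such that Algorithm 1 satisfies (2) for every $\theta\in\Theta$. If $\lambda_j(\theta)>0$, then for all $k\ge1$,
$$\delta_j-C_\theta k^{-11/10}\le\Pr(x_k\notin\mathcal X_j)\le\delta_j.$$

*Proof.* Consider a stage with $N\ge N_0^2$. Put $\pi=\pi_{\hat\theta,r}$ and $\sigma=r-g(\hat\theta,\pi)\ge0$.

By Lemma 7 and Lipschitz continuity, $\Lambda$ and $\xi$ are $O_*(\varepsilon)$. Clipping therefore occurs with negligible probability, and $r-\delta=O_*(\varepsilon^2)$. By Lemmas 1, 3 and 4, $\nabla_\theta g(\hat\theta,\pi)=G(\hat\theta)+O_*(\varepsilon^2)$. Taylor expansion at $\hat\theta$ gives
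$$g(\theta,\pi^{(i)})=r-\sigma+G(\hat\theta)(\theta-\hat\theta)+\hat\beta+O_*(\varepsilon^3),$$
where $\hat\beta_j=\frac12(\hat\theta-\theta)^\top\nabla_\theta^2g_j(\theta,\pi_\theta)(\hat\theta-\theta)$.

Outside a negligible event, $M_2(\hat\theta-\theta)=s_2$. Hence
$$G(\hat\theta)(\theta-\hat\theta)=\Lambda(\theta-\hat\theta)-\Gamma s_2.$$
We also have
$$\xi=\mathcal I(\hat\theta)^{-1}\big(M_3(\theta-\hat\theta)+s_3\big)=\theta-\hat\theta+\mathcal I(\hat\theta)^{-1}s_3+O_*(\varepsilon^2).$$
Substituting these identities and (11),
$$g(\theta,\pi^{(i)})=\delta-N^{-11/10}\mathbf1-\sigma-\Gamma s_2-\Lambda\mathcal I(\hat\theta)^{-1}s_3+(\hat\beta-\beta)+O_*(\varepsilon^3).$$
The matrix $\Gamma$ is determined at the start of $\mathcal W_2$, and $\Lambda\mathcal I(\hat\theta)^{-1}$ at the start of $\mathcal W_3$. The terms containing $s_2$ and $s_3$ thus have mean exactly zero.

Next, $\hat\theta-\theta=\mathcal I(\theta)^{-1}s_2+O_*(\varepsilon N^{-1/2})$ and $\mathbb E\,s_2s_2^\top=\mathbb EM_2/|\mathcal W_2|$. Therefore
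$$\mathbb E(\hat\theta-\theta)(\hat\theta-\theta)^\top=\mathcal I(\theta)^{-1}/|\mathcal W_2|+O(\varepsilon/N).\tag{12}$$
It follows that $\mathbb E(\hat\beta-\beta)=O(\varepsilon/N)$, and
$$\mathbb E\,g(\theta,\pi^{(i)})=\delta-N^{-11/10}\mathbf 1-\mathbb E\sigma+O(N^{-9/8}).\tag{13}$$

For $N<N_0^2$, Lipschitz continuity gives $\mathbb E\,g(\theta,\pi^{(i)})\le\delta-\varepsilon\mathbf1+O(N^{-1/2})$. The backup controller has margin $\gamma$. In each case the margin dominates these errors and those of Lemma 8 once $N_0$ is large. This proves (2).

Finally, suppose $\lambda_j(\theta)>0$. Then $\lambda_j(\hat\theta,r)>0$, and hence $\sigma_j=0$ by (7), except with probability $O_\theta(N^{-s})$ for every $s$. Equation (13) and Lemma 8 give the lower bound. ∎

### B. Asymptotic regret

**Theorem 2** *(Regret of Algorithm 1).* Under Assumptions 1–4, with $N_0$ as in Theorem 1, $\sup_{\theta\in\Theta}\operatorname{Reg}_T(\theta)\le C\log T$ for $T\ge2$. At every regular $\theta\in\Theta$, and so almost everywhere,
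$$\lim_{T\to\infty}\frac{\operatorname{Reg}_T(\theta)}{\log T}=C_\star(\theta).$$

*Proof.* The stages with $N<N_0^2$ contribute a constant. In a later stage, put
$$a=(\theta,\lambda(\theta)),\qquad a'=(\hat\theta,\lambda(\hat\theta)),\qquad a''=(\hat\theta,\lambda(\hat\theta,r)).$$
By Lemmas 1 and 3, the function $L(\cdot,\pi_{a''})-L(\cdot,\pi_{a'})$ has gradient $O(|a''-a'|)$, and its value at $a'$ is $O(|a''-a'|^2)$. Evaluating it at $a$ gives
$$\mathcal L(\theta,\pi^{(i)})=\mathcal L(\theta,\pi_{\hat\theta})+O_*(\varepsilon^3).$$
By Lemma 6, (12) and the fourth-moment bound on $\hat\theta-\theta$, the mean of this loss is $O(1/N)$ uniformly, and $(C_\star+o(1))/N$ at regular $\theta$. By Lemma 8, the same holds for $\mathbb E\Delta_\theta(z_k)$ with $k$ in place of $N$.

It remains to bound the slack in (9). By (13) and Lemma 8, it consists of a summable term and $\lambda(\theta)^\top\mathbb E\sigma$. If $\lambda_j(\theta)\sigma_j>0$, then (7) gives $\lambda_j(\hat\theta,r)=0$ and $g_j(\theta,\pi_\theta)=\delta_j$. Both factors are then $O(|\hat\theta-\theta|+|r-\delta|)$. Thus $\lambda(\theta)^\top\mathbb E\sigma=O(1/N)$ uniformly. For fixed $\theta$, the slack is summable by Theorem 1. Equations (8) and (9) complete the proof. ∎

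### C. Optimality of the constant

**Theorem 3** *(Lower bound).* Under Assumptions 1–4, every controller that depends on neither $\theta$ nor $T$ satisfies
$$\liminf_{T\to\infty}\frac{\operatorname{Reg}^\lambda_T(\theta)}{\log T}\ge C_\star(\theta)\quad\text{for almost every }\theta\in\Theta.$$
Consequently, $\liminf\operatorname{Reg}_T(\theta)/\log T\ge C_\star(\theta)$ for almost every $\theta$ at which
$$\sum_{k<T}\mathbb E\,c(x_k)\le T\delta+o(\log T).$$

*Proof.* The first statement is proved in Appendix A. The second follows from (9). ∎

An exceptional set is unavoidable, since a controller can be tuned to one parameter.

**Remark 2 (Cost of a margin).** By (9) and Theorem 3, unused risk is charged in addition to $C_\star\log T$. On a constraint with a positive multiplier, a constant slack causes linear regret. A slack of order $k^{-1/2}$, the size of a confidence radius, causes regret of order at least $\sqrt T$. Even a slack of order $1/k$ loses the optimal constant.

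## V. Illustrative examples

### A. Scalar system with both coefficients unknown

Let $x_{k+1}=\theta_1x_k+\theta_2u_k+w_k$ with $\Theta^+=[0.89,0.91]\times[0.99,1.01]$. Take $x_0=0$, $\Sigma=Q=1$ and $R=100$, and require $\Pr(|x_k|>2)\le0.1$.

The gain $K_0=-0.9$ keeps the variance below $1.001$ and the violation probability below $0.05$. The unconstrained optimal gain gives $A_K>0.84$, and hence a steady-state violation probability above $0.25$. Assumptions 1–3 hold, and Proposition 1 gives Assumption 4. The optimal regret is therefore asymptotic to $C_\star\log T$, with $C_\star>0$, almost everywhere. Without the constraint, the minimax regret has order $\sqrt T$ [7].

### B. Uncertain actuator gain

The first example of [1] has
$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B(\theta)=(1+\theta)\begin{bmatrix}0.5\\1\end{bmatrix},\qquad\Sigma=\begin{bmatrix}0.3&0.5\\0.5&1\end{bmatrix},$$
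and one chance constraint on the second state. Assumption 3 holds for $\theta>-1$. Since $B_1^\top\Sigma^{-1}B_1=1$, the information is the optimal steady-state input power $\mathbb Eu^2$, which is positive. Whenever Assumptions 1 and 2 hold, the optimal constant is therefore $\mathcal H/(2\,\mathbb Eu^2)$.

## VI. Conclusions

Under Assumptions 1–4, the least regret for learning a linear Gaussian system with state chance constraints is $\frac12\operatorname{tr}(\mathcal H\mathcal I^{-1})\log T$ to leading order, for almost every parameter. The constant is the same whether violations are priced, limited on time average, or limited at every step. The input constraints and the correlated noise with only two known moments considered in [1] are not covered. An efficient receding-horizon implementation also remains open.

## Appendix

### A. Proof of Theorem 3

Fix the controller and put $D_k=\mathbb E\Delta_\theta(z_k)\ge0$. By Lemma 5 and monotonicity, it suffices to prove
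$$\liminf\frac1{\log T}\sum_{k<T}D_k\ge C_\star$$
along $T_j=\lceil e^{j^2}\rceil$, because $\log T_{j+1}/\log T_j\to1$. Below, $T$ runs through this sequence.

**Step 1: an orthogonality relation.** Let
$$\mathcal M_k=\sum_{j<k}\Phi_j^\top\Phi_j,\qquad\tilde\theta_k=(I+\mathcal M_k)^{-1}\sum_{j<k}\Phi_j^\top Y_j.$$
Let $d_k\in\mathbb R^p$ be functions of $z_0,\dots,z_k$ that do not depend on $\theta$. Suppose that, for a constant $L_1$,
$$d_k\neq0\ \Longrightarrow\ \mathcal M_k\succeq kI/L_1\ \text{ and }\ \sum_{j\le k}|d_j|\le L_1\sqrt k.\tag{14}$$
Put $U_T=\sum_{k<T}d_k^\top(\theta-\tilde\theta_k)$.

For this step only, draw $\theta$ from $\mathcal N(0,I)$. Its posterior given $\mathcal F_k$ is $\mathcal N(\tilde\theta_k,(I+\mathcal M_k)^{-1})$. For $j\le k$, the product of terms $j$ and $k$ of $U_T$ thus has mean $\mathbb E\,d_j^\top(I+\mathcal M_k)^{-1}d_k$. By (14) and summation by parts,
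$$\mathbb EU_T^2\le2L_1^2\,\mathbb E\sum_{1\le k<T}|d_k|/\sqrt k\le CL_1^3\log T.$$
Hence $\sum_j\mathbb E(U_{T_j}/\log T_j)^2<\infty$. By Fubini's theorem, for almost every fixed $\theta$,
$$\mathbb E|U_T|=o(\log T).\tag{15}$$

**Step 2: linearizing the gap.** By Lemmas 3 and 4 and Rademacher's theorem, at almost every $\theta$ the map $\theta\mapsto\nabla_u\Delta_\theta(z)$ is differentiable for all rational $z$. Its difference quotients are locally equi-Lipschitz in $z$. They therefore converge locally uniformly to a continuous derivative. Fix such a $\theta$ that is also regular.

Given an integer $R_x$, choose $R_u$ so that the following hold for $|x|\le R_x$ and all $\theta',\theta''\in\Theta^+$:

- $|\pi_{\theta'}(x)|\le R_u$;
- $\Delta_{\theta''}(x,u)\ge\Delta_{\theta''}(x,\pi_{\theta'}(x))$ whenever $|u|>R_u$.

Given $\zeta>0$, approximate the derivative within $\zeta$ on $\{|x|\le R_x,|u|\le R_u\}$ by a $p\times m$ polynomial matrix $\Psi$ with rational coefficients. Write
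$$\Psi[x,u,u']=\int_0^1\Psi\big(x,u'+t(u-u')\big)(u-u')\,dt.$$
Let $\theta+h\in\Theta^+$ and $\hat u=\pi_{\theta+h}(x)$, so that $\Delta_{\theta+h}(x,\hat u)=0$. Integrating $\nabla_u(\Delta_\theta-\Delta_{\theta+h})$ from $\hat u$ to $u$ gives, on the same set,
$$\Delta_\theta(x,u)\ge\Delta_\theta(x,\hat u)+\Delta_{\theta+h}(x,u)-h^\top\Psi[x,u,\hat u]-(2\zeta|h|+C'|h|^2)|u-\hat u|.\tag{16}$$
Here and below, $C_x$ may depend on $\theta$ and $R_x$, and $C'$ also on $\zeta$ and $\Psi$.

**Step 3: comparison with certainty equivalence.** Fix integers $\tau\ge2$ and $L_0\ge1$. For $k>\tau$, put $h_k=\tilde\theta_{k-\tau}-\theta$ and
$$\mathcal B_k=\{\tilde\theta_{k-\tau}\in\Theta^+,\ \kappa kI\preceq\mathcal M_{k-\tau}\preceq kI/\kappa\}.$$
When $\tilde\theta_{k-\tau}\in\Theta^+$, let $\hat u_k=\pi_{\tilde\theta_{k-\tau}}(x_k)$. Let $\bar u_k=u_k$ if $|u_k|\le R_u$, and $\bar u_k=\hat u_k$ otherwise. Define
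$$e_k=1_{\mathcal B_k}1\{|x_k|\le R_x\}\,\Psi[x_k,\bar u_k,\hat u_k],\qquad d_k=1_{\mathcal E_k}e_k,$$
$$\mathcal E_k=\mathcal B_k\cap\Big\{\max_{k-\tau\le j<k}|z_j|\le L_0,\ \sum_{j<k}|e_j|\le L_0\sqrt k\Big\}\in\mathcal F_{k-1},$$
with $e_k=d_k=0$ for $k\le\tau$.

These $d_k$ do not depend on $\theta$ and satisfy (14). There are countably many choices of $(R_x,\Psi,\tau,L_0)$, so we may assume that (15) holds at $\theta$ for all of them.

The Gaussian martingale bound (20) below gives $\mathbb E[1_{\mathcal B_k}|h_k|^s]\le C_sk^{-s/2}$. On $\mathcal E_k\cap\{|x_k|\le R_x\}$,
$$\tilde\theta_k-\tilde\theta_{k-\tau}=(I+\mathcal M_k)^{-1}\sum_{j=k-\tau}^{k-1}\Phi_j^\top(Y_j-\Phi_j\tilde\theta_{k-\tau})=O(1/k).$$
On this event, $\Delta_\theta(z_k)\ge\Delta_\theta(x_k,\bar u_k)$, and we apply (16). The density of $x_k$ given $\mathcal F_{k-1}$ is bounded. We can therefore use (4) at the parameter $\theta+h_k$, with $t=2\zeta|h_k|+C'|h_k|^2+O(1/k)$. This yields
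$$D_k\ge\mathbb E\big[1_{\mathcal E_k}1\{|x_k|\le R_x\}\Delta_\theta(x_k,\hat u_k)\big]+\mathbb E\,d_k^\top(\theta-\tilde\theta_k)-\frac{C_x\zeta^2}{k}-O(k^{-2}).\tag{17}$$
Similarly, (4) at $\theta$ with $t=k^{-1/2}$, together with (6), gives
$$\mathbb E|e_k|\le C'\big(\sqrt k\,D_k+k^{-1/2}\big).\tag{18}$$

**Step 4: the state process.** We may restrict to a subsequence on which $\sum_{k<T}D_k\le(C_\star+1)\log T$. Put $\bar D_k=\sum_{j\le k}\alpha^{k-j}D_j$, and call $k<T$ *good* if $\bar D_k\le1/\log T$. All but $O(\log^2T)$ indices are good.

For $v=u-Kx$ we have $\Delta_\theta\ge|v|_S^2-C|v|$. Split $v_k$ at a large fixed threshold, and use linearity and the stability of $A_K$. This gives $z_k=z_k'+z_k''$, where $z'_k$ has bounded moments of every order and $\mathbb E|z_k''|^2\le C\bar D_k$.

Let $k>\tau$ be good and $k-\tau\le j\le k$. Then $D_j\to0$ and $\mathbb E|z_j|^2\le C+o(1)$. By (4), $\mathbb E\min\{1,|u_j-\pi_\theta(x_j)|\}\to0$.

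Changing an input by $e$ changes the next state's density by $O(\min\{1,|e|\})$, both in $L^1$ and uniformly. Let $p_k$ be the density of $x_k$ given $\mathcal F_{k-\tau}$, and let $p_\theta$ be the invariant density under $\pi_\theta$. Telescoping over the last $\tau$ steps and applying Lemma 1,
$$\mathbb E\big(\|p_k-p_\theta\|_1+\|p_k-p_\theta\|_\infty\big)\le C\alpha^\tau+o(1).\tag{19}$$

For bounded Lipschitz $f$, the variables $f(z_k)-\mathbb E[f(z_k)\mid\mathcal F_{k-\tau}]$ are uncorrelated at lags of at least $\tau$. Since (19) holds for every $\tau$, time averages of $f$ converge in probability to $\mu_{\theta,\pi_\theta}f$. The splitting of $z_k$ extends this to quadratic $f$. Thus $\mathcal M_{k-\tau}/k\to\mathcal I$ in probability, uniformly over $\log^3T\le k<T$.

The increments $\Phi_j^\top\Sigma^{-1/2}w_j$ are conditionally Gaussian. The martingale central limit theorem therefore gives $\sqrt k\,h_k\Rightarrow X\sim\mathcal N(0,\mathcal I^{-1})$, and $\Pr(\mathcal B_k)\to1$, uniformly over the same range.

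Let $\mathcal K$ be the set of good $k\ge\log^3T$. Then $\sum_{k\in\mathcal K}1/k=(1+o(1))\log T$. Markov's inequality, (18) and $\sum_{k>j}k^{-3/2}\le2j^{-1/2}$ give
$$\sum_{k\in\mathcal K}\frac{\Pr(\mathcal E_k^c)}k\le\Big(\frac{C\tau}{L_0^2}+\frac{C'}{L_0}+o(1)\Big)\log T.$$

**Step 5: conclusion.** The first term in (17) is nonnegative. Discard it for $k\notin\mathcal K$. For $k\in\mathcal K$, restrict it to $\sqrt k|h_k|\le R_h$ and make three changes.

1. Remove $1_{\mathcal E_k}$. Since $\mathcal E_k\in\mathcal F_{k-1}$, (6) bounds the error by $C_xR_h^2\Pr(\mathcal E_k^c)/k$.
2. Condition on $\mathcal F_{k-\tau}$, and replace $p_k$ by the invariant density of system $\theta$ under $\pi_{\theta+h_k}$. By Lemma 1(3), this density is uniformly within $O(|h_k|)$ of $p_\theta$. By (6) and (19), the error is at most $C_xR_h^2(\alpha^\tau+o(1))/k$.
3. Extend the integral from $|x|\le R_x$ to $\mathbb R^n$. By (6) and the decay of the invariant density, the error is at most $CR_h^2/(R_xk)$.

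The resulting integral is $\mathcal L(\theta,\pi_{\theta+h_k})$. Sum (17), and use Lemma 6 and (15):
$$\liminf\frac{\sum_{k<T}D_k}{\log T}\ge\tfrac12\mathbb E\big[X^\top\mathcal HX\,1\{|X|\le R_h\}\big]-\frac{CR_h^2}{R_x}-C_x\zeta^2-C_xR_h^2\Big(\alpha^\tau+\frac{\tau}{L_0^2}+\frac{C'}{L_0}\Big).$$
Let $L_0\to\infty$, $\tau\to\infty$, $\zeta\to0$, $R_x\to\infty$ and $R_h\to\infty$, in this order. The right side tends to $C_\star$. ∎

### B. Lemmas

**Proof of Lemma 1.** Let $\mathcal P$ be the transition operator of the state. We use Harris' theorem in the form of [13]. Suppose $\mathcal PU\le\alpha U+C$, and that on a sufficiently large sublevel set of $U$ the transition laws dominate a common nonzero measure. Then $\mathcal P^k$ converges geometrically in the $(1+U)$-weighted norm, with constants depending only on these data.

Admissibility gives the drift condition for $U=|x|_P^s$, or $|x|_{P_0}^s$ for the backup. Gaussian noise gives the minorization. The invariant density at $x$ is the $\mu_{\theta,\pi}$-average over $z'$ of the noise density at $x-Ax'-Bu'$. This yields both density bounds.

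Let $\mathcal Rf=\sum_{k\ge0}(\mathcal P^kf-\mu f)$, where $f$ is first averaged over the input. This operator preserves each polynomial growth bound, and $(I-\mathcal P)\mathcal Rf=f-\mu f$. For two such chains and a function $f$ of the state,
$$\mu'f-\mu f=\mu'(\mathcal P'-\mathcal P)\mathcal Rf,\qquad\mathcal R'f-\mathcal Rf=\mathcal R'(\mathcal P'-\mathcal P)\mathcal Rf+\text{const}.$$
Each $\theta$-derivative of $\mathcal P$ acts on the Gaussian density and costs one power of $\langle x\rangle$. Hence $\partial\mu=\mu(\partial\mathcal P)\mathcal R$, and $\partial\mathcal R=\mathcal R(\partial\mathcal P)\mathcal R$ up to constants, which $\partial\mathcal P$ annihilates. Induction proves part 2. Applied to the formula for the density, it also shows that the density's $\theta$-derivatives decay faster than any power.

For part 3, let $\tilde f(x,u)=f(x,u)+\mathbb E(\mathcal Rf)(Ax+Bu+w)$, with $\mathcal R$ belonging to $\pi$. Then
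$$\mu_{\theta,\pi'}f-\mu_{\theta,\pi}f=\int\big[\tilde f(x,\pi'(x))-\tilde f(x,\pi(x))\big]\,\mu_{\theta,\pi'}(dx).\tag{$*$}$$
The gradient $\nabla_u\tilde f$ and its $\theta$-derivatives grow polynomially. Differentiating under the integral proves the claim. ∎

**Proof of Lemma 2.** We use the vanishing discount method [14]. For $\vartheta<1$, let $h^\vartheta$ be the $\vartheta$-discounted value for the dynamics $x^+=A_Kx+Bv+w$ and the cost $|v|_S^2+\lambda^\top c(x)$. Put $\psi^\vartheta(y)=\mathbb Eh^\vartheta(y+w)$. Taking $v=0$ shows that $0\le(1-\vartheta)\psi^\vartheta\le\bar\lambda$.

Start from $y+w$ and from $y'+w$, and apply the same $v_k$, viewed as functions of the noise. The states differ by $A_K^k(y-y')$. Conditioning on all but the latest noise term, the violation probabilities differ by at most $C\alpha^k|y-y'|$. Thus the $\psi^\vartheta$ are uniformly Lipschitz. Comparison with $v=0$ then bounds all minimizers in the Bellman equation.

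Along a sequence $\vartheta\uparrow1$, we have $\psi^\vartheta-\psi^\vartheta(0)\to\psi_a$ locally uniformly and $(1-\vartheta)\psi^\vartheta(0)\to\tilde\rho$. The discounted Bellman equation gives $h^\vartheta-\vartheta\psi^\vartheta(0)\to h_a$, with a common linear growth bound. Therefore $\mathbb Eh_a(y+w)=\psi_a(y)+\tilde\rho$.

The function $h_a$ is a Lipschitz function plus a bounded one. Its Gaussian convolution is thus analytic with bounded derivatives. Set $\rho=\tilde\rho+\operatorname{tr}(P\Sigma)$. The identity $l(z)+|Ax+Bu|_P^2=|x|_P^2+|u-Kx|_S^2$ gives (3). ∎

**Proof of Lemma 3.** The first argument is related to integrated stability estimates for gradients of convex functions [15]. Let $\Xi=A_K^{-1}B$ and $v=u-Kx$. Testing the minimum at $x+\Xi\zeta$ with $v-\zeta$ gives
$$\Delta_a(x,u)\ge2\zeta^\top S(u-\pi_a(x))-\Omega(x,\zeta),$$
where
$$\Omega(x,\zeta)=|\zeta|_S^2+\phi_a(x)-\phi_a(x+\Xi\zeta)-2\zeta^\top Sv_a(x).$$
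Taking $u=\pi_a(x)$ shows that $\Omega\ge0$. Choose the best $\zeta$ among the vectors $\pm Ct\,\mathbf e_j$. The integrand in (4) is then at most $\sum_{j,\pm}\Omega(x,\pm Ct\,\mathbf e_j)$, and the terms in $v_a$ cancel in this sum.

Let $\chi\ge1_{\mathcal C}$ be a translate of a fixed smooth bump. Since $\phi_a$ is uniformly Lipschitz,
$$\int\big[2\phi_a(x)-\phi_a(x+d)-\phi_a(x-d)\big]\chi\,dx=\int\big[\phi_a(x+d)-\phi_a(x)\big]\big[\chi(x+d)-\chi(x)\big]dx\le C|d|^2.$$
This proves (4).

For (5), it suffices to treat small $e$. Put $f=h_{a'}-h_a$ and $\omega(x)=e\langle x\rangle+e^2\langle x\rangle^2$. At either input $\pi_a(x)$ or $\pi_{a'}(x)$, the quantity $|u-Kx|_S^2+\lambda^\top c(x)+\psi_{a'}(Ax+Bu)$ changes by $O(\omega)$ when its matrices and multiplier are changed from those of $a$ to those of $a'$. Insert each policy into the other's Bellman equation. For a constant $f_0$,
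$$\mathcal P_{\theta,\pi_{a'}}f-C\omega\le f+f_0\le\mathcal P_{\theta,\pi_a}f+C\omega.$$
Some state-dependent randomization between the two policies therefore satisfies $|f+f_0-\mathcal Pf|\le C\omega$. It is admissible at $\theta$, and applying its operator $\mathcal R$ gives (5).

Since $\nabla_u\Delta_a=2S(u-Kx)+B^\top\nabla\psi_a(Ax+Bu)$, the last claim of the lemma follows from (5) by Gaussian convolution. Consequently, on $\mathcal C$,
$$\Delta_a(x,\pi_{a'})\le(\Delta_a-\Delta_{a'})(x,\pi_{a'})-(\Delta_a-\Delta_{a'})(x,\pi_a)\le t|\pi_{a'}-\pi_a|,\qquad t=Ce\langle\bar x\rangle^2.$$
Applying (4) with $2t$ proves (6). ∎

**Two facts.** Let $y_a(x)=Ax+B\pi_a(x)$.

*(F1) An analytic function that vanishes at $y_a(x)$ for almost every $x$ vanishes identically.* The first-order condition is $v_a=-\frac12S^{-1}B^\top\nabla\psi_a(y_a)$. Thus $x=A_K^{-1}(y_a-Bv_a)$ is a smooth function of $y_a$. Smooth maps of $\mathbb R^n$ send null sets to null sets, so the zero set of the analytic function has positive measure.

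*(F2) Let $f=s^\top c+f_1$, with $f_1$ continuous and of polynomial growth. If $\mathbb Ef(\cdot+w)$ is invariant along $d$, then so are $s^\top c$ (almost everywhere) and $f_1$.* Gaussian convolution is injective on functions of polynomial growth, so $f(\cdot+td)=f$ almost everywhere. The continuous function $f_1-f_1(\cdot+td)$ then takes finitely many values, and is constant. For small $t$ it vanishes near the origin, where $c=0$. Iterating small translations proves the claim.

**Proof of Lemma 4.** For nearby $a$ and $a'$, (6) and Lemma 1 give
$$0\le L(a',\pi_a)-\rho(a')\le C|a'-a|^2.$$
This proves the gradient formula. The gradient is Lipschitz by Lemma 1 and (6).

Fix $a$ and a unit vector $s$. Let $f=\mathcal R(s^\top c)$ under $(\theta,\pi_a)$, and let $\bar f=\mathbb Ef(\cdot+w)$. For a measurable $\omega$ with $|\omega|\le1$, identity $(*)$ gives
$$s^\top\big[g(\theta,\pi_a+t\omega)-g(\theta,\pi_a)\big]=t\int\nabla\bar f(y_a(x))^\top B\,\omega(x)\,\mu_{\theta,\pi_a}(dx)+O(t^2).$$

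Suppose the integral vanishes for every $\omega$. By (F1), $B^\top\nabla\bar f\equiv0$, so $f(x)=s^\top c(x)+\bar f(Ax)+\text{const}$. By (F2), invariance of $\bar f$ along $d$ implies invariance of $s^\top c$ along $d$ and of $\bar f$ along $Ad$. Then $s^\top c$ is invariant along the controllable subspace, contrary to Assumption 3.

Some $\omega$ therefore makes the integral negative. For fixed $\omega$, the integral is continuous in $(a,s)$, being a uniform limit of continuous difference quotients. By compactness, $\omega$ can always be chosen to make it at most $-c_0<0$.

Take $s$ in the direction of $\lambda'-\lambda$. Since $\Delta_a(x,\pi_a+t\omega)\le Ct^2$,
$$\rho(\theta,\lambda')\le\rho(a)+(\lambda'-\lambda)^\top g(\theta,\pi_a)-c_0t|\lambda'-\lambda|+Ct^2.$$
Choosing $t$ as a small multiple of $|\lambda'-\lambda|$ proves strong concavity. Together with the Lipschitz gradient, this makes the maximizer Lipschitz. At the maximizer,
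$$0\le\rho(\theta,0)\le\rho(\theta,\lambda)-\lambda^\top r\le J(\theta,\pi^b)-\gamma|\lambda|_1/2.$$
Hence $|\lambda|_1<\bar\lambda$, and the optimality conditions are (7). ∎

**Proof of Lemma 5.** Assume that the expected cost is finite, and write $\rho=\rho(\theta,\lambda(\theta))$. Let $t$ be the last index below $T$ with $\mathbb E\,l(z_t)\le\rho+1$, or zero if there is none. Then $\mathbb EW_\theta(x_t)\le C$, and each step after $t$ adds at least one to the priced regret. By (8),
$$\operatorname{Reg}^\lambda_T\ge\sum_{k<t}\mathbb E\Delta_\theta(z_k)+T-t-C.$$
This proves the first claim, and also $J_T^*\ge TV-C$.

For the reverse bound, run the backup controller until an independent geometric time $\tau$ with small parameter $\zeta$. Then use $\pi_\theta$. By Lemma 1,
$$\mathbb E\,c_j(x_k)\le\delta_j-\gamma\Pr(\tau>k)+C\sum_{t\le k}\Pr(\tau=t)\alpha^{k-t}\le\delta_j-(\gamma-C\zeta)\Pr(\tau>k).$$
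For small $\zeta$ this controller is feasible. Its cost is at most $TV+C(1+\mathbb E\tau)$. ∎

**Proof of Proposition 1.** Write $a=(\theta,\lambda(\theta))$. If $\mathcal I(\theta)$ is singular, some nonzero row $(\zeta_x^\top,\zeta_u^\top)$ of a combination of the $[A_i\ B_i]$ satisfies $\zeta_x^\top x+\zeta_u^\top\pi_a(x)=0$ almost everywhere. Necessarily $\zeta_u\ne0$, which is impossible in case 1.

In case 2, boundedness of $v_a$ forces $\zeta_x+K^\top\zeta_u=0$, and hence $\zeta_u^\top v_a=0$ almost everywhere. By the first-order condition and (F1), $BS^{-1}\zeta_u$ belongs to
$$\mathcal D=\{d:d^\top\nabla\psi_a\equiv0\}.$$
For $d\in\mathcal D$, (F2) shows that $\lambda^\top c$ and $\phi_a$ are invariant along $d$. Since $\nabla\phi_a=A_K^\top\nabla\psi_a(y_a)$ almost everywhere, (F1) gives $A_Kd\in\mathcal D$.

Some $\lambda_j$ is positive, since otherwise $\pi_a(x)=Kx$, contradicting (7). The zero set of $\lambda^\top c$ is a polyhedron inside $\mathcal X_j$ with the origin in its interior. Its invariance gives $F_jd=0$ for all $d\in\mathcal D$. Thus $F_jA_K^iBS^{-1}\zeta_u=0$ for all $i$, a contradiction. ∎

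**Proof of Lemma 6.** The first bound follows from (6). Let $\theta'=\theta+h$, $\lambda'=\lambda(\theta')$ and $\pi'=\pi_{\theta'}$. Then
$$\mathcal L(\theta,\pi')=\big[L(\theta,\lambda',\pi')-\lambda'^\top\delta-V(\theta)\big]-(\lambda'-\lambda)^\top\big(g(\theta,\pi')-\delta\big).$$
Expanding at $\theta'$, the bracket equals
$$V(\theta')-\nabla V(\theta')^\top h-V(\theta)+\tfrac12h^\top\nabla_\theta^2L\,h+o(|h|^2)=\tfrac12h^\top(\nabla^2_\theta L-\nabla^2V)h+o(|h|^2).$$
For small $h$, $\lambda_j>0$ implies $\lambda_j'>0$. By (7), $(\lambda'-\lambda)^\top(g(\theta',\pi')-\delta)=0$. The remaining term is therefore $(\nabla\lambda\,h)^\top Gh+o(|h|^2)$. This proves the expansion, and shows that $\mathcal H\succeq0$.

The gain $K$ is analytic in $\theta$. If it is not constant, then at almost every $\theta$ its derivative $\dot K$ in some direction $d$ is nonzero. Take a smooth, compactly supported probability density $\chi$ whose mean $\bar x$ satisfies $\dot K\bar x\ne0$. Put $\chi_t(x)=t^{-n}\chi(x/t)$ for $t\ge1$.

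The function $\Omega(x,\cdot)$ in the proof of Lemma 3 is minimized at zero. Hence $v_a=-\frac12S^{-1}\Xi^\top\nabla\phi_a$ almost everywhere, and
$$\int\pi_a\chi_t\,dx=tK\bar x+\tfrac12S^{-1}\Xi^\top\int\phi_a\nabla\chi_t\,dx.$$
By (5) and the Lipschitz bound on $\phi_a$, for fixed $t$ and $e\downarrow0$,
$$\Big|\int(\pi_{\theta+ed}-\pi_\theta)\chi_t\,dx\Big|\ge e\big(t|\dot K\bar x|-C\big)-o(e),$$
where $C$ does not depend on $t$. Fix $t$ large. Inequality (4) and the lower bound on the invariant density give $\mathcal L(\theta,\pi_{\theta+ed})\ge c_0e^2$ for some $c_0>0$. Thus $d^\top\mathcal Hd>0$ and $C_\star>0$. ∎

**Proof of Lemma 7.** For any controller and any deterministic window, let $Z=\sum\Phi_k^\top\Sigma^{-1/2}w_k$ and $\mathcal M=\sum\Phi_k^\top\Phi_k$. The variable $\exp(\zeta^\top Z-\frac12\zeta^\top\mathcal M\zeta)$ has mean one. Applying this coordinatewise gives
$$\Pr(|Z|>t,\ \mathcal M\preceq\bar mI)\le2p\exp\big(-t^2/(2p\bar m)\big).\tag{20}$$
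Call stage $i$ *bad* if its test succeeds and $|\hat\theta-\theta|>\varepsilon$. By (20), this has probability at most $C\exp(-N_i^{1/4}/C)$. In every other stage, $\pi^{(i)}$ is admissible when $N_0$ is large.

A stage contains at most one fallback, and $|x_k|\le N_i$ before it occurs. Hence, for $\tau_i\le k\le\tau_{i+1}$,
$$|x_k|\le C\alpha^{k-\tau_i}|x_{\tau_i}|+C\sum_{j=\tau_i}^{k-1}\alpha^{k-j}\langle w_j\rangle+CN_i1\{i\text{ bad}\}.$$
Since $\tau_{i+1}-\tau_i\ge N_0^{3/4}$, iteration gives
$$|x_k|\le C+C\sum_{j<k}\alpha^{(k-j)/2}|w_j|+C\sum_iN_i1\{i\text{ bad}\}.$$
All moments are therefore bounded, and fallbacks are negligible. Burkholder's inequality gives $s_j=O_*(|\mathcal W_j|^{-1/2})$.

All windows start at time $N^{3/4}$ or later. Outside a negligible event, every policy used in them is either $\pi^b$ or within distance $O(k^{-3/8})$ of $\pi_\theta$, where $k$ is the time of use.

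For $f=\Phi^\top\Phi$, write $f-\mu f=(I-\mathcal P)\mathcal Rf$ for the active policy. The sum over a window $\mathcal W$ is a martingale plus $O(|\mathcal W|^{1/4})$ boundary terms from policy changes. Thus $M_j$ is within $O_*(|\mathcal W_j|^{-1/2})$ of the average stationary information of the policies used. By the choice of $\kappa$, we have $\kappa I\preceq M_j\preceq I/\kappa$ outside a negligible event. The claims about the test, the estimates and the projections follow.

If $N\ge N_0^2$, all windows start after $\tau_0$. Use of the backup in them is then negligible. Averaging $k^{-3/8}$ over $\mathcal W_2$ or $\mathcal W_3$ gives the last claim. ∎

**Proof of Lemma 8.** By Lemma 7, we may ignore fallbacks and inadmissible policies. Conditioning on a switching time increases their probability only by a polynomial factor.

Condition on the history at time $N_i$, which determines $\pi^{(i-1)}$ and $\pi^{(i)}$, and on the independent event $\tau_i=t\le k$. The old policy runs for at least $\nu$ further steps. By Lemma 1, the law of $x_t$ is then within $C\alpha^\nu\langle x_{N_i}\rangle^2$ of the old invariant law, in the $\langle x\rangle^2$-weighted norm.

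For $i\ge1$, the old and new invariant state laws differ by $O_*(\varepsilon)$ in that norm. For $i=0$ they differ by $O(1)$. Apply this difference to $\mathcal P^{k-t}f-\mu_{\theta,\pi^{(i)}}f$. The error is $O(\varepsilon\alpha^{k-t})$ in the first case and $O(\alpha^{k-t})$ in the second. Summing over $t\le k$ with weights $1/\nu$ gives $O(\varepsilon^3)$ and $O(\varepsilon^2)$, respectively.

The event $\tau_i>k$ is independent of the process that keeps using $\pi^{(i-1)}$. The same argument, applied to the previous switch, treats that process. For $i=0$ it is the backup process, and Lemma 1 applies directly. ∎
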